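# The information needed to cross the hard phase of compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing with Gaussian matrices has a hard phase, in which the measurements determine the signal but iterative reconstruction stalls at a metastable state. Better continuation schedules and informative initializations have been proposed as ways out. For Bernoulli–Gaussian signals of dimension $N$ and vanishing noise, we determine exactly how much extra information is needed. We allow every algorithm that accesses the matrix through $T$ adaptive matrix–vector products and asks adaptive yes/no questions about the signal. The required information per component is the value $I^\star$ of a scalar variational problem. With more information, a bounded number of products suffices. With less, the success probability is exponentially small, provided that the noise level $\sigma\in(0,1]$ satisfies $T\log(2/\sigma)\le cN$ for a small constant $c$. The value $I^\star$ is positive throughout the hard phase and zero above it. It is at least the replica-symmetric free-energy barrier, agrees with that barrier to leading order in the sparse limit, and is much larger near the spinodal. Enumerating the answers recovers the signal from noiseless data, without side information, in $e^{(I^\star+\epsilon)N}$ arithmetic operations for any $\epsilon>0$.

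## I. Introduction

A signal with $\rho N$ nonzero components is determined by $\alpha N$ noiseless Gaussian measurements as soon as $\alpha>\rho$ [1]. This is the information-theoretic (IT) threshold. Known efficient methods need more measurements. Approximate message passing (AMP) [2, 3], even with the correct prior, succeeds only above the Bayes-optimal spinodal (BO) threshold $\alpha_{\rm BO}>\rho$ [4]. In the hard phase $\rho<\alpha<\alpha_{\rm BO}$, its state evolution stops at a fixed point with positive mean squared error (MSE).

Nonconvex penalties meet the same obstacle [5–7]. Morita, Ricci-Tersenghi and Ohzeki [8] found that log-sum AMP with adaptive smoothing comes close to the BO threshold. They also found that the exact solution stays locally stable down to the IT threshold as the smoothing vanishes. They suggested two ways to reach its basin of attraction: a continuation strategy that steers the trajectory, and an informative initialization. This raises two questions. Can any continuation strategy enter the hard phase? If not, how much information about the signal must be supplied?

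Existing theory answers only part of the first question. Bayes AMP is optimal among first-order methods with Lipschitz updates and a fixed number of iterations [9, 10]. These results do not cover discontinuous thresholding, a number of iterations that grows with $N$, or exponentially many restarts.

For the second question, statistical mechanics offers a natural candidate: the barrier of the replica-symmetric (RS) potential. The global minimum of this potential is known to give the mutual information [11], but that theorem says nothing about the barrier. For sparse-graph codes on the erasure channel, the analogous area counts the guesses of the Maxwell decoder [12]. To our knowledge, no counterpart was known for compressed sensing.

We answer both questions for Bernoulli–Gaussian signals, among algorithms that use $T$ matrix–vector products and unlimited other computation. The lower bounds require a positive noise level $\sigma$ with $T\log(2/\sigma)\le cN$. This permits linearly many products at any fixed noise level, and order $N/\log N$ products at polynomially small noise. The results are as follows.

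1. The information needed for reconstruction has a sharp threshold of $NI^\star(\alpha)$ nats, given by a scalar formula.
2. In the hard phase, no such algorithm improves on the metastable MSE by a constant. This remains true with a small linear number of advice bits that depend arbitrarily on the signal and the matrix.
3. The RS barrier is a lower bound on $I^\star$. It is tight in the sparse limit, but not near the spinodal.

Section II defines the model and states the theorems. Section III shows that matrix–vector products act as a Gaussian channel with a limited signal-to-noise ratio (SNR). Sections IV and V prove the lower bound and construct the matching algorithm. Section VI compares $I^\star$ with the barrier, and Sec. VII discusses related work and limitations. The longer derivations are in the appendices.

## II. Problem setting and formulation

### A. Problem formulation

We observe
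$$
y=Ax+\sigma w\in\mathbb R^M,\qquad M/N\to\alpha,\qquad 0<\rho<\alpha<1 .
$$
The entries of $A$, $w$ and $x$ are independent, with laws $\mathcal N(0,1/N)$, $\mathcal N(0,1)$ and $\pi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, respectively. The noise level $\sigma\in[0,1]$ may depend on $N$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $H_b$ is the binary entropy.

An *algorithm* knows $y$, $\rho$ and $\sigma$, and may be randomized. It makes two kinds of requests, in any order:

- at most $T$ *products* $Aq$ or $A^\top p$, for vectors of its choice;
- at most $K$ *questions* "is $x\in E$?", for Borel sets $E$ of its choice.

All answers are exact. Each request, and the output $\hat x$, is an arbitrary Borel function of everything seen so far. We write $\mathrm{MSE}=|\hat x-x|^2/N$.

This class contains AMP and proximal methods with any penalty and any continuation rule. An initialization described by $K$ bits about $x$ is a special case of $K$ questions.

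### B. Scalar channel and free-energy barrier

Let $X\sim\pi$ and $Y_s=sX+B_s$, where $B$ is an independent Brownian motion. The time $s$ is the SNR. Given $Y_s=z$, the variable $X$ has law $\mathcal N\big(\frac z{1+s},\frac1{1+s}\big)$ with odds $\frac{\rho}{1-\rho}(1+s)^{-1/2}e^{z^2/(2+2s)}$, and is zero otherwise. It follows that
$$
v(s)=\sup_z\operatorname{Var}(X\mid Y_s=z)
$$
is finite, and that the minimum MSE is
$$
\operatorname{mmse}(s)=\frac{\rho}{1+s}\left(1+\mathbb E\,\frac{s\xi^2}{1+\frac{\rho}{1-\rho}(1+s)^{-1/2}e^{s\xi^2/2}}\right),\qquad \xi\sim\mathcal N(0,1). \tag{1}
$$
Taking $\sqrt s\,\xi$ as the integration variable shows that mmse is real analytic on $(0,\infty)$. By dominated convergence, it also shows that $s\operatorname{mmse}(s)\to\rho$ as $s\to\infty$.

The noiseless Bayes state evolution is $s\mapsto\alpha/\operatorname{mmse}(s)$. The BO threshold and, for $\alpha<\alpha_{\rm BO}$, the metastable MSE are
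$$
\alpha_{\rm BO}=\sup_s s\operatorname{mmse}(s),\qquad D_{\rm meta}=\operatorname{mmse}\big(\inf\{s:s\operatorname{mmse}(s)>\alpha\}\big).
$$
Up to a constant, the noiseless RS potential is $I(X;Y_s)-\frac\alpha2\log s$. Its derivative is $\frac12(\operatorname{mmse}(s)-\alpha/s)$, by the I-MMSE formula $I(X;Y_s)=\frac12\int_0^s\operatorname{mmse}$ [13]. The *barrier* is its total ascent,
$$
\Delta(\alpha)=\frac12\int_0^\infty\Big(\operatorname{mmse}(s)-\frac\alpha s\Big)_+ds .
$$

### C. Hint schemes

A *scheme* consists of finitely many times $0=s_0<\dots<s_J$ and *hints* $U_0,\dots,U_J$ with values in standard Borel spaces. The hint $U_j$ is drawn from an arbitrary kernel given $X$, the path $Y_{\le s_j}$ and the earlier hints. It may be constant. Let $\mathcal F_s$ be generated by $Y_{\le s}$ and the hints with $s_j\le s$. Define
$$
D(s)=\mathbb E\operatorname{Var}(X\mid\mathcal F_s),\qquad \operatorname{cost}=\sum_j I(X;U_j\mid Y_{\le s_j},U_{<j}).
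$$
Our variational problem is
$$
I^\star(\alpha)=\inf\big\{\operatorname{cost}:\ sD(s)\le\alpha\ \text{ for all }s>0\big\}. \tag{2}
$$

**Lemma 1.** *Every scheme of finite cost satisfies*
$$
\operatorname{cost}=\frac12\int_0^\infty\big(\operatorname{mmse}(s)-D(s)\big)\,ds, \tag{3}
$$
$$
\operatorname{mmse}(s)-D(s)\le 2v(s)\operatorname{cost}. \tag{4}
$$
*The function $I^\star$ is convex and nonincreasing on $[\rho,\infty)$, with $I^\star(\rho)\le H_b(\rho)$. In particular, it is continuous on $(\rho,\infty)$.*

*Proof.* Let $C(s)$ be the cost of the hints given up to time $s$. The chain rule, with the I-MMSE formula applied conditionally between hints, gives $I(X;\mathcal F_s)=C(s)+\frac12\int_0^sD$. Subtracting $I(X;Y_{\le s})$ yields
$$
C(s)=\frac12\int_0^s(\operatorname{mmse}-D)+I(X;\mathcal F_s\mid Y_{\le s}). \tag{5}
$$
Let $U$ denote all the hints. For $s\ge s_J$, the last term equals $I(X;U\mid Y_{\le s_J})-I(Y_{\le s};U\mid Y_{\le s_J})$. It tends to zero because $X=\lim Y_s/s$. This proves (3).

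Exponential tilts of the posterior given $Y_s=z$ are posteriors at other values of $z$. This posterior is therefore sub-Gaussian with variance proxy $v(s)$. By the Donsker–Varadhan inequality, shifting its mean by $d$ requires relative entropy at least $d^2/(2v(s))$. Hence $\operatorname{mmse}(s)-D(s)\le2v(s)I(X;\mathcal F_s\mid Y_{\le s})$, and (5) gives (4).

Choosing between two schemes by an independent coin, revealed at time zero, averages both the cost and $D$. This gives convexity, and monotonicity is clear. Finally, the hint $U_0=\mathbf 1\{X\ne0\}$ costs $H_b(\rho)$ and gives $D(s)=\rho/(1+s)$. ∎

Thus $2I^\star$ is the smallest area between the Bayes curve and a realizable error curve lying under the hyperbola $\alpha/s$.

### D. Main results

**Theorem 1 (sharp information threshold).**

*(a) If $0\le b<I^\star(\alpha)$, there are $c,\delta>0$ such that, for all large $N$ and all $\sigma\in(0,1]$, every algorithm with $K\log2\le bN$ and $T\log(2/\sigma)\le cN$ satisfies*
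$$
\mathbb P(\mathrm{MSE}\le\delta)\le e^{-cN}.
$$

*(b) Let $b>I^\star(\alpha)$ and $\delta>0$, and let $\sigma\to0$, with $\sigma=0$ allowed. There is an algorithm with $K\log2\le bN$ and $T=O(1)$ that, with probability tending to one, finds the support of $x$ and has $\mathrm{MSE}\le\delta$. It uses polynomially many arithmetic operations.*

Arithmetic operations include comparisons, square roots and drawing Gaussian numbers. Both parts apply, for example, when $\sigma=N^{-100}$.

**Theorem 2 (persistence of the metastable state).** *Let $\alpha<\alpha_{\rm BO}$ and $0<\delta<D_{\rm meta}$. There is $c>0$ such that the following holds for all large $N$ and all $\sigma\in(0,1]$. Suppose an algorithm has $K\le cN$ and $T\log(2/\sigma)\le cN$, and receives $\lfloor cN\rfloor$ advice bits that are an arbitrary function of $(A,x,w)$. Then $\mathbb P(\mathrm{MSE}\le\delta)\le e^{-cN}$.*

The advice may name the best of $2^{\lfloor cN\rfloor}$ runs, each with its own starting point, penalty and schedule.

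**Corollary 3 (reconstruction without side information).** *Let $\sigma=0$ and $\epsilon>0$. Given only $A$ and $y$, a randomized procedure recovers $x$ exactly, with probability tending to one, in $e^{(I^\star(\alpha)+\epsilon)N}$ arithmetic operations.*

**Theorem 4 (comparison with the barrier).**

*(a) We have $\Delta(\alpha)\le I^\star(\alpha)<H_b(\rho)-\alpha H_b(\rho/\alpha)$. Moreover, $I^\star(\alpha)>0$ if and only if $\alpha<\alpha_{\rm BO}$.*

*(b) The supremum $\alpha_{\rm BO}$ exceeds $\rho$ and is attained at some $s_*$. For $\rho<\alpha<\alpha_{\rm BO}$,*
$$
\frac{\alpha_{\rm BO}-\alpha}{2s_*v(s_*)}\le I^\star(\alpha)\le H_b(\rho)\,\frac{\alpha_{\rm BO}-\alpha}{\alpha_{\rm BO}-\rho}.
$$
*In contrast, $\Delta(\alpha)=o(\alpha_{\rm BO}-\alpha)$ as $\alpha\uparrow\alpha_{\rm BO}$.*

*(c) Fix $\gamma>0$ and put $\alpha=2\gamma\rho\log(1/\rho)$. With $\mu(\theta)=\mathbb E[\xi^2\mathbf 1\{|\xi|\le\theta\}]$,*
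$$
\lim_{\rho\to0}\frac{I^\star(\alpha)}{\rho\log(1/\rho)}=\lim_{\rho\to0}\frac{\Delta(\alpha)}{\rho\log(1/\rho)}=\mathbb E\Big(1-\frac{\gamma\xi^2}{\mu(|\xi|)}\Big)_+ .
$$

The upper bound in (a) is the exponent of Prange's information-set decoding [14]. Corollary 3 therefore improves on it at every $\alpha\in(\rho,1)$.

## III. Matrix–vector products as a Gaussian channel

### A. Conditional laws

We use Gaussian conditioning [3, 15] and, as in [10], orthogonalize the requests. Put $G=\sqrt NA$ and $\bar y=\sqrt Ny$.

Suppose $T+1<M$. By Gram–Schmidt and the insertion of dummy products, we may assume that the algorithm runs in $T+1$ rounds. Round $t$ requests $Gq_t$ and then $G^\top p_t$, with questions allowed at any point. The $q_t$ are orthonormal, the $p_t$ are orthonormal, and $\hat x$ lies in the span of the $q_t$.

Let $Q_t$ and $P_t$ project onto the orthogonal complements of $q_1,\dots,q_t$ and of $p_1,\dots,p_t$. The new data in round $t$ are
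$$
g_t=P_{t-1}Gq_t,\qquad h_t=Q_tG^\top p_t .
$$
They determine the requested products through
$$
Gq_t=g_t+\sum_{u<t}\langle h_u,q_t\rangle p_u,\qquad G^\top p_t=h_t+\sum_{u\le t}\langle g_u,p_t\rangle q_u . \tag{6}
$$
Define
$$
a_t=\langle q_t,x\rangle,\qquad x^{(t)}=Q_tx,\qquad n_t=|x^{(t)}|^2+N\sigma^2,\qquad r_t=\bar y-\sum_{u\le t}a_uGq_u ,
$$
$$
\beta_t'=\frac{P_{t-1}r_t}{n_t},\qquad c_t=\langle p_t,\beta_t'\rangle,\qquad \beta_t=\frac{P_tr_t}{n_t}=\beta'_t-c_tp_t .
$$
Here $\beta_0=\bar y/n_0$. When $\sigma=0$, we use these formulas only for $n_t>0$.

**Lemma 2.** *Conditionally on $x$ and on everything seen earlier, $\bar y\sim\mathcal N(0,n_0I)$ and*
$$
g_t\sim\mathcal N\Big(a_t\beta_{t-1},\ \frac{n_t}{n_{t-1}}P_{t-1}\Big),\qquad h_t\sim\mathcal N\Big(c_tx^{(t)},\ Q_t-\frac{x^{(t)}x^{(t)\top}}{n_t}\Big). \tag{7}
$$

*Proof.* Given $x$, the answers to questions are functions of the past. All other observations are adaptively chosen linear functions of the Gaussian pair $(G,w)$.

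Let $P,Q$ be the current projectors, and let $r,n$ be the current values of $r_t,n_t$. The only constraint on the unexplored part $(PGQ,Pw)$ is
$$
PGQ\,(Qx)+\sigma\sqrt N\,Pw=Pr .
$$
Hence $PGQ$ has conditional mean $Pr\,(Qx)^\top/n$. In an orthonormal basis of the range of $P$, its rows are independent with covariance $Q-Qx(Qx)^\top/n$. Applying this matrix to $q_t$, or its transpose to $p_t$, gives (7). ∎

Thus $h_t$ is essentially a Gaussian observation of $x$ with SNR $c_t^2$. Let $S_t=\sum_{u\le t}c_u^2$ be the accumulated SNR, and put
$$
R_t=S_t+|\beta_t|^2=S_{t-1}+|\beta_t'|^2 .
$$

### B. The SNR budget

**Lemma 3.** *(a) Let $\sigma>0$ and $\delta,\epsilon\in(0,1)$. With probability at least $1-e^{-\epsilon^2\delta M/6}$,*
$$
S_t\le(1+\epsilon)^2M/n_t\quad\text{for every }t\text{ with }\delta N\le n_t\le3N .
$$
*(b) For fixed $t$ and any $\sigma\ge0$, on the event $n_t>0$ we have $R_t=(1+o_{\mathbb P}(1))M/n_t$.*

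*Proof.* Put $u_t=1/n_t$. Since $\beta_t'=\beta_{t-1}-(a_t/n_t)(g_t-a_t\beta_{t-1})$, Lemma 2 gives
$$
\beta'_t=\beta_{t-1}+\sqrt{u_t-u_{t-1}}\;\zeta_t . \tag{8}
$$
Here $\zeta_t$ is conditionally standard Gaussian in the range of $P_{t-1}$, and $u_t$ is determined by $x$ and the past. The vector $\beta_0$ arises in the same way from $\beta=0$ and $u=0$.

For $\lambda>0$, set
$$
\Psi_t=(1+\lambda u_t)^{-M/2}\exp\frac{\lambda R_t}{2(1+\lambda u_t)} .
$$
For a standard Gaussian $\zeta$ in dimension $d$ and $\kappa u<1$,
$$
\mathbb E\,e^{\kappa|\beta+\sqrt u\zeta|^2/2}=(1-\kappa u)^{-d/2}\exp\frac{\kappa|\beta|^2}{2(1-\kappa u)} .
$$
Apply this with $\kappa=\lambda/(1+\lambda u_t)$ and $u=u_t-u_{t-1}$. Because $d\le M$ and $u_t$ is nondecreasing, $\Psi_t$ is a supermartingale with $\mathbb E\Psi_0=1$. By the maximal inequality, with probability at least $1-e^{-z}$,
$$
R_t\le(1+\lambda u_t)(Mu_t+2z/\lambda)\quad\text{for all }t .
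$$
Taking $\lambda=\epsilon\delta N$ and $z=\epsilon^2\delta M/6$ proves (a).

For (b), expand the square in (8). By induction on $t$, this gives $R_t-R_{t-1}=M(u_t-u_{t-1})+O_{\mathbb P}(\sqrt M\,u_t)$. ∎

An algorithm whose current error is $D$ can therefore collect SNR about $\alpha/D$, and no more. This is the constraint in (2).

### C. Change of measure

We use a truncated second-moment inequality. Truncated likelihood ratios were applied to matrix–vector lower bounds in [16].

**Lemma 4.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence, with conditional kernels $\mathbb P_k\ll\mathbb Q_k$. Let $d_k=\log\int(d\mathbb P_k/d\mathbb Q_k)^2d\mathbb Q_k$, a function of the past. If $\sum_kd_k\le\Lambda$ on an event $E$, then $\mathbb P(E)^2\le e^\Lambda\,\mathbb Q(E)$.*

*Proof.* Successive conditioning gives $\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2e^{-\sum_kd_k}]\le1$. Now apply Cauchy–Schwarz. ∎

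The divergence $d$ is additive over independent coordinates. For $\mathcal N(m,\nu)$ against $\mathcal N(\hat m,\hat\nu)$ with $\nu<2\hat\nu$, it equals
$$
-\frac12\log\Big(1-\Big(1-\frac\nu{\hat\nu}\Big)^2\Big)+\frac{(m-\hat m)^2}{2\hat\nu-\nu}. \tag{9}
$$

## IV. Lower bound

The argument has two steps. The first removes the matrix, and the second reduces $N$ components to one.

An *observer* has no access to $A$ or $y$. It watches $\mathbf Y_s=sx+\mathbf B_s$, where $\mathbf B$ is an $N$-dimensional Brownian motion. It has private randomness and asks at most $K$ adaptive questions, at finitely many deterministic times. Its estimate $m(s)$ depends on what it has seen by time $s$. For a target error $\delta$, write
$$
f(s)=\max(\alpha/s,\delta).
$$

**Lemma 5.** *Given $\delta,\epsilon,\eta\in(0,1)$, there is $c>0$ such that the following holds for large $N$ and all $\sigma\in(0,1]$. Suppose an algorithm with $K$ questions and $T\log(2/\sigma)\le cN$ has $\mathbb P(\mathrm{MSE}\le\delta)>e^{-cN}$. Then some observer with $K$ questions satisfies*
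$$
\mathbb P\big(|x-m(s)|^2\le N(f(s)+\epsilon)\ \text{ for all }s\ge\alpha\big)\ge e^{-\eta N}.
$$

**Lemma 6.** *Given $J$ and $\epsilon>0$, there is $\eta>0$ with the following property. Let $0<s_1<\dots<s_J$. Suppose an observer with $K$ questions achieves $|x-m(s_j)|^2\le N\delta_j$ for all $j$ with probability at least $e^{-\eta N}$. Then some scheme has*
$$
\operatorname{cost}\le\frac{K\log2}{N}+\epsilon,\qquad D(s_j)\le\delta_j+\epsilon\quad(1\le j\le J).
$$

These lemmas are proved in Appendices A and B.

Fix $\delta,\epsilon\in(0,1)$. Choose a grid $\alpha=s_1<\dots<s_J=\alpha/\delta$ on which successive values of $f$ differ by at most $\epsilon$. Take $\eta$ from Lemma 6 and then $c$ from Lemma 5. The function $D$ is nonincreasing, and $D\le\rho\le f$ on $(0,\alpha]$. Hence an algorithm as in Lemma 5 yields a scheme with
$$
\operatorname{cost}\le\frac{K\log2}{N}+\epsilon,\qquad D(s)\le\max(\alpha/s,\delta)+3\epsilon\quad\text{for all }s>0. \tag{10}
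$$

*Proof of Theorem 1(a).* By continuity, choose $\alpha'>\alpha$ with $I^\star(\alpha')>b$. Choose $\bar s>1$ such that $s\operatorname{mmse}(s)\le\alpha$ for $s\ge\bar s$, and set $\delta=\alpha/\bar s$. Take $\epsilon$ so small that $\alpha+3\epsilon\bar s\le\alpha'$ and $b+\epsilon<I^\star(\alpha')$.

If the claim failed, (10) would give a scheme with $sD(s)\le\alpha'$ for $s\le\bar s$. The same inequality holds for $s>\bar s$, since $D\le\operatorname{mmse}$. The cost of this scheme would be below $I^\star(\alpha')$, contradicting (2). ∎

*Proof of Theorem 2.* By the definition of $D_{\rm meta}$, there is an $s$ with $\operatorname{mmse}(s)>f(s)$. Equations (4) and (10) together would give
$$
\operatorname{mmse}(s)-f(s)\le3\epsilon+2v(s)\Big(\frac{K\log2}{N}+\epsilon\Big).
$$
This is false when $\epsilon$ and $K/N$ are small. So the claim holds without advice, for some constant $c_1$. Apply it to each fixed advice string and take a union bound. This proves the theorem with $c=c_1/2$. ∎

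## V. An algorithm attaining the threshold

We now prove Theorem 1(b). We may assume that $\delta$ is as small as we wish.

By continuity of $I^\star$, there is a scheme of cost less than $b$ with $\sup_ssD(s)<\alpha$. Add constant hints to refine and extend its grid. We can then choose $\alpha'<\alpha$ and $\eta>0$ so that
$$
s_jD(s_{j-1})<\alpha'\quad(1\le j\le J),\qquad D(s_J)<\delta,\qquad 1+\eta<\alpha/\alpha'. \tag{11}
$$
Write $\ell_j=s_j-s_{j-1}$.

### A. Turning hints into questions

Suppose first that ideal increments $Z_j\sim\mathcal N(\ell_jx,\ell_jI)$ are available. Independent Brownian bridges fill in the path between grid times.

We use the conditional form of the strong functional representation lemma [17]. It states that if $I(X;U\mid V)=I$ bits, then $U$ can be realized as a function of $(X,V,\omega)$, with $\omega$ independent of $(X,V)$ and
$$
H(U\mid V,\omega)\le I+\log_2(I+1)+4\ \text{ bits}.
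$$
A party who knows $(V,\omega)$ can therefore learn $U$ from a self-delimiting word of mean length $I+O(\log(I+2))$.

Split the components into blocks of a large fixed length $k$, and estimate the fewer than $k$ leftover components by zero. At each grid time, apply the lemma to each block, with $V$ the past of that block. Every bit of the resulting word is the answer to a question about $x$. The components then follow independent copies of the scheme.

Let $m_j$ be the vector of scalar posterior means at time $s_j$. By the law of large numbers, if $k$ is large, there is $b'<b$ such that, with probability tending to one,
$$
(\text{number of questions})\log2\le b'N,\qquad |x-m_{j-1}|^2\le\frac{\alpha'N}{s_j},\qquad |x-m_J|^2\le\delta N. \tag{12}
$$
The number $b'$ can be fixed before $\delta$.

The encoders and estimators of a block are finitely many Borel maps that do not depend on $N$. We first truncate the estimators and the word lengths, and then approximate these maps by step functions. This changes the mean lengths and errors by arbitrarily small amounts. We may thus assume that each block uses only finite lookup tables.

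### B. Producing the increments

Round $j=1,\dots,J$ proceeds as follows.

1. Choose $q_j$ so that $m_{j-1}\in\operatorname{span}(q_1,\dots,q_j)$. Use $O(\log N)$ questions to learn $a_j$ and $|x|^2$ to accuracy $N^{-2}$, and call the first approximation $\hat a_j$. If the resulting value of $|x^{(j)}|^2$ is at most $\delta N$, stop with the estimate $\sum_{u\le j}\hat a_uq_u$.
2. Request $Gq_j$, and compute the corresponding approximation $\hat\beta_j'$ of $\beta'_j$.
3. Choose a unit vector $p_j$ in the range of $P_{j-1}$ with $\langle p_j,\hat\beta'_j\rangle=\hat c_j:=\sqrt{(1+\eta)\ell_j}$. Request $G^\top p_j$.
4. With fresh standard Gaussian vectors $\zeta,\zeta'$, set
$$
Z_j=\sqrt{\frac{\ell_j}{1+\eta}}\Big(h_j+\hat c_j\sum_{u\le j}\hat a_uq_u+(I-Q_j)\zeta+\sqrt\eta\,\zeta'\Big).
$$
Then compute $m_j$ as in Sec. V A.

For the analysis only, supply ideal increments once the procedure has stopped or step 3 is impossible.

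With probability tending to one, $|x|^2\le2N$, $\|G\|\le3\sqrt N$ and $|\bar y|\le7N$. On this event, $|\hat\beta_j'-\beta_j'|=O(N^{-2})$. By Lemma 2, $Z_j$ is then conditionally Gaussian. Its mean is within distance $o(1)$ of $\ell_jx$, and its covariance is
$$
\ell_j\Big(I-\frac{x^{(j)}x^{(j)\top}}{(1+\eta)n_j}\Big).
$$
This differs from $\ell_jI$ in one direction only, by a factor between $\eta/(1+\eta)$ and $1$. By (9), the divergence from the ideal law is bounded.

Apply Lemma 4, changing only the kernels of the $Z_j$. It shows that (12) still holds with probability tending to one.

It remains to check that step 3 is possible. We have $n_j\le|x-m_{j-1}|^2+N\sigma^2$. Lemma 3(b) and (12) therefore give
$$
|\beta'_j|^2=R_j-S_{j-1}\ge\frac{\alpha}{\alpha'}s_j-(1+\eta)s_{j-1}-o_{\mathbb P}(1).
$$
By (11), this exceeds $\hat c_j^2$ by a fixed margin, so a suitable $p_j$ exists. With probability tending to one, we obtain an estimate $m$ with $|x-m|^2\le2\delta N$.

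### C. Exact support

Let $\mathcal S$ be the support of $x$, and let $\hat{\mathcal S}=\{i:|m_i|>\delta^{1/3}\}$. An index in the symmetric difference satisfies $|m_i-x_i|\ge\delta^{1/3}$ or $0<|x_i|\le2\delta^{1/3}$. With probability tending to one, there are at most $4\delta^{1/3}N$ such indices. A further $\lceil NH_b(4\delta^{1/3})/\log2\rceil$ questions identify them. For small $\delta$, the total stays below $bN/\log2$.

With probability tending to one, the singular values of $A_{\mathcal S}$ lie within $o(1)$ of $[\sqrt\alpha-\sqrt\rho,\sqrt\alpha+\sqrt\rho]$. Gradient descent thus converges geometrically to the least-squares solution on $\mathcal S$, whose MSE is $O(\sigma^2)$. A bounded number of steps gives $\mathrm{MSE}\le\delta$. This proves Theorem 1(b). ∎

*Proof of Corollary 3.* Take $b=I^\star(\alpha)+\epsilon/2$. Run the algorithm on every string of answers, with the same random choices. For each proposed support $\mathcal S'$ with $|\mathcal S'|<M$, test whether $A_{\mathcal S'}z=y$ is solvable. Almost surely, this happens only if $\mathcal S'\supseteq\mathcal S$, and then the unique solution is $x$. With probability tending to one, the correct string proposes $\mathcal S$. ∎

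## VI. Phase diagram and the free-energy barrier

We prove parts (a) and (b) of Theorem 4 here. Part (c) is derived in Appendix C.

*Proof of (a).* A scheme allowed in (2) has $D(s)\le\min(\operatorname{mmse}(s),\alpha/s)$. Equation (3) then gives $I^\star\ge\Delta$, which is positive for $\alpha<\alpha_{\rm BO}$. For $\alpha\ge\alpha_{\rm BO}$, no hint is needed.

For the upper bound, let $U=1$ if $X\neq0$. If $X=0$, let $U=1$ with probability $(\alpha-\rho)/(1-\rho)$, and $U=0$ otherwise. Reveal $U$ at time $s_1=\alpha/\rho$. Before that time, $sD(s)\le s\rho\le\alpha$. Afterwards, the estimator $UY_s/s$ has error $\alpha/s$. The cost is
$$
I(X;U)-I(Y_{\le s_1};U)<I(X;U)=H_b(\rho)-\alpha H_b(\rho/\alpha).\qquad∎
$$

*Proof of (b).* Linear estimation gives $\operatorname{mmse}(s)\le\rho/(1+\rho s)$. If $\alpha_{\rm BO}\le\rho$, then (3), applied to the hint $\mathbf 1\{X\ne0\}$, would give
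$$
H_b(\rho)\le\frac12\int_0^\infty\Big[\min\Big(\frac\rho{1+\rho s},\frac\rho s\Big)-\frac\rho{1+s}\Big]ds=-\frac{1-\rho}2\log(1-\rho).
$$
This is false, so $\alpha_{\rm BO}>\rho$. The function $s\operatorname{mmse}(s)$ is analytic, with limit $0$ at zero and limit $\rho$ at infinity. It therefore attains its supremum, at finitely many points.

The lower bound on $I^\star$ is (4) at $s=s_*$. The upper bound follows from convexity between $\rho$ and $\alpha_{\rm BO}$. Finally,
$$
\Delta(\alpha)\le\frac{\alpha_{\rm BO}-\alpha}2\int_{\{s\operatorname{mmse}(s)>\alpha\}}\frac{ds}s ,
$$
and the domain of integration shrinks to the finite set of maximizers. ∎

Equation (3) explains the difference between the two regimes. The cost counts every reduction of the error curve, including reductions at times when no help is needed. Near the spinodal the bottleneck is short, and a hint keeps lowering the error long after it has been passed. In the sparse limit, a hint can locate a nonzero component that the channel would later have found by itself, so almost nothing is wasted.

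## VII. Discussion and Conclusion

Our results quantify the two routes proposed in [8]. Within the product budget of Theorem 2, no penalty and no continuation rule moves the algorithmic threshold below $\alpha_{\rm BO}$. Information about the signal does move it, and $NI^\star(\alpha)$ nats are necessary and sufficient when the information may be requested adaptively. The RS barrier acquires an algorithmic meaning as a lower bound on this amount.

The closest earlier results are the optimality theorems for first-order methods [9, 10]. They allow side information with a prescribed componentwise law, as does AMP with side information [18]. Here the side information is optimized and may couple all components. The number of products may also grow with $N$, and the success probability is exponentially small.

Problem (2) is a sequential relative of the source-coding problems of Heegard and Berger [19] and Kaspi [20]. The identity (3) belongs to the family of area theorems [12], which have been applied to AMP in coded systems [21]. Spatial coupling [4, 22] removes the hard phase by changing the matrix, whereas we keep the i.i.d. Gaussian ensemble.

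Three limitations should be noted. First, the lower bounds need $\sigma>0$, so infinite-precision noiseless data are not covered. Noiseless data rounded to $L$ binary places are covered, up to an event of probability $o(1)$, by taking $\sigma=2^{-L}N^{-2}$. With probability tending to one, noise of this size changes no rounded value.

Second, the lower bounds concern access through products, and they are not hardness results for all polynomial-time algorithms. Some bound on $T$ is unavoidable in this model, since $M$ products reveal $A$.

Third, the exact constant concerns questions about the signal. For advice that may also depend on the unexplored part of $A$, we prove only that linearly many bits are necessary. It remains open whether such advice can be cheaper than $I^\star$.

## Appendix A: Proof of Lemma 5

By averaging, assume that the algorithm is deterministic. Below, $C$ and $c_0$ depend only on $\alpha,\delta,\epsilon$. We choose a small $\theta>0$ and then a much smaller $c$, so that $T+1\le\theta N$ for large $N$.

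**Step 1: fixing the scalar parameters.** Let $\tau$ be the first $t\ge0$ with $|x^{(t)}|^2\le\delta N$. Success implies $\tau\le T+1$. Apply Lemma 3(a) with $\epsilon/8$, together with standard Gaussian tail bounds. Outside an event of probability $4e^{-c_0N}$, success implies
$$
|x|^2\le2N,\quad |\bar y|\le7N,\quad \|G(I-Q_t)\|\le3\sqrt N,\quad S_tn_t\le\Big(1+\frac\epsilon2\Big)\alpha N\qquad(t<\tau). \tag{A1}
$$

Round $a_t$ toward zero to an integer $\hat a_t$, for $t\le\tau$. Round $c_t$ toward zero to a multiple $\hat c_t$ of $N^{-1/2}$, for $t<\tau$. Put $\hat n_0=\lceil n_0\rceil$.

Under (A1), the integer vectors $(\hat a_t)$ and $(\sqrt N\hat c_t)$ have at most $\theta N$ entries and squared norm at most $CN$. Their $\ell_1$ norms are thus at most $C\sqrt\theta N$. There are at most $2^{2n+k}$ vectors in $\mathbb Z^n$ with $\ell_1$ norm at most $k$. So the list $(\tau,\hat n_0,\hat a,\hat c)$ takes at most $e^{C\sqrt\theta N}$ values.

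We can therefore fix one value of the list for which the event
$$
E=\{\text{(A1) holds and the list has this value}\}
$$
has $\mathbb P(E)\ge\frac12e^{-cN-C\sqrt\theta N}$. From now on, the list is deterministic. If $\tau=0$, the observer with $m\equiv0$ proves the lemma, so assume $\tau\ge1$.

The event $E$ is determined by the sequence
$$
(x,\bar y,g_1,h_1,\dots,g_{\tau-1},h_{\tau-1}).
$$

**Step 2: the observer.** For $t<\tau$, put
$$
\hat n_t=\hat n_0-\sum_{u\le t}\hat a_u^2,\qquad \hat S_t=\sum_{u\le t}\hat c_u^2,\qquad \hat\beta_t=\frac1{\hat n_t}P_t\Big(\bar y-\sum_{u\le t}\hat a_uGq_u\Big).
$$
The observer runs the algorithm until $q_\tau$ is announced, and passes on its questions. Using private randomness, it draws
$$
\bar y\sim\mathcal N(0,\hat n_0I),\qquad g_t\sim\mathcal N\Big(\hat a_t\hat\beta_{t-1},\frac{\hat n_t}{\hat n_{t-1}}P_{t-1}\Big).
$$
It sets
$$
h_t=Q_t(\mathbf Y_{\hat S_t}-\mathbf Y_{\hat S_{t-1}})/\hat c_t\sim\mathcal N(\hat c_tx^{(t)},Q_t),
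$$
and uses pure noise if $\hat c_t=0$. It answers the products by (6). Let $\mathbb Q$ be the resulting law of the sequence.

**Step 3: comparison of the two laws.** On $E$, for $t<\tau$, we have $\delta N\le n_t\le3N$. Rounding and (A1) give
$$
0\le\hat n_t-n_t\le1+2\sum_{u\le t}|a_u|\le C\sqrt\theta N,\qquad |\beta_t|\le C,\qquad |\hat\beta_t-\beta_t|\le C\sqrt\theta .
$$
We bound the divergence of each step with (9).

- The step $\bar y$ contributes $O(1/N)$.
- For $g_t$, the means differ by at most $C(1+\sqrt\theta|a_t|)$. The variance factors are $1-a_t^2/n_{t-1}$ and $1-\hat a_t^2/\hat n_{t-1}$. Both are at least $1/C$, and they differ by at most $C(|a_t|+\sqrt\theta a_t^2)/N$, which is small. Since $a_t^2\le2N$, the divergence is at most $C(1+\theta a_t^2)$.
- For $h_t$, the laws differ only in the direction of $x^{(t)}$. There the variances are $N\sigma^2/n_t$ and $1$, and the means differ by at most $\sqrt2$. The divergence is at most $C+\log(1/\sigma)$.

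At most $T$ rounds are answered, and $\sum_ta_t^2\le2N$. The total is therefore at most $C\theta N+cN$. By Lemma 4,
$$
\mathbb Q(E)\ge\tfrac14e^{-3cN-C\sqrt\theta N}\ge e^{-\eta N}
$$
for small $\theta$ and $c$ and large $N$.

**Step 4: the estimates.** Given $s\ge\alpha$, let $t$ be the first index below $\tau$ with $\hat S_t>s$. Let $t=\tau$ if there is none. Set
$$
m(s)=\sum_{u\le t}\hat a_uq_u .
$$
This estimate uses $\mathbf Y$ only up to time $\hat S_{t-1}\le s$.

On $E$, we have $|x-m(s)|^2\le|x^{(t)}|^2+\theta N$. If $t=\tau$, then $|x^{(t)}|^2\le\delta N$. If $t<\tau$, then $S_t\ge\hat S_t>s$, and (A1) gives $|x^{(t)}|^2\le N(\alpha/s+\epsilon/2)$. Taking $\theta\le\epsilon/2$ completes the proof. ∎

## Appendix B: Proof of Lemma 6

We condition on success, as in the change-of-measure method for strong converses [23]. The hints are chosen as in the converse of [19].

**Step 1: conditioning.** Put $s_0=0$, $\ell_j=s_j-s_{j-1}$ and $Z_j=\mathbf Y_{s_j}-\mathbf Y_{s_{j-1}}$. Let $\omega$ collect the private randomness and the Brownian bridges between grid times. It is independent of $(x,Z_1,\dots,Z_J)$.

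Let $W_j$ be the string of answers received during $(s_{j-1},s_j]$, with time zero included in $W_1$. Arrange the data in the order
$$
\mathcal G=(\omega,\ Z_{11},\dots,Z_{1N},\ W_1,\ \dots,\ Z_{J1},\dots,Z_{JN},\ W_J).
$$
Let $\mathcal G_{ji}$ be the part preceding $Z_{ji}$. The estimate $m(s_j)$ is a function of the data up to $W_j$.

Condition on the success event. Until the end of Step 2, all laws and informations refer to this conditional measure. Its relative entropy with respect to the original measure is at most $\eta N$. Define
$$
\kappa_0=\mathrm{KL}\big(\mathrm{Law}(x)\,\|\,\pi^{\otimes N}\big),\qquad \kappa_{ji}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{ji}\mid x,\mathcal G_{ji})\,\|\,\mathcal N(\ell_jx_i,\ell_j)\big).
$$
The chain rule gives
$$
\kappa_0+I(x;\omega)+\sum_{j,i}\kappa_{ji}\le\eta N. \tag{B1}
$$

**Step 2: the cost for one component.** Fix $i$, and cut the list $\mathcal G$ at the entries $Z_{1i},\dots,Z_{Ji}$:
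$$
\mathcal G=(U_0,Z_{1i},U_1,\dots,Z_{Ji},U_J).
$$
Let
$$
C_i=\sum_jI(x_i;U_j\mid\text{earlier entries})=I(x_i;\mathcal G)-\sum_jI(x_i;Z_{ji}\mid\mathcal G_{ji}).
$$
The subtracted terms are finite, because $\kappa_{ji}$ and all second moments are finite.

We use three inequalities. Relative entropy with respect to a product measure is superadditive, so
$$
\sum_iI(x_i;\mathcal G)\le I(x;\mathcal G)+\kappa_0 .
$$
Given the past, $W_j$ lies in a prefix-free set of binary strings, and the total length of the $W_j$ is at most $K$. Hence
$$
I(x;\mathcal G)\le I(x;\omega)+K\log2+\sum_{j,i}I(x;Z_{ji}\mid\mathcal G_{ji}).
$$
Finally, $I(x;Z_{ji}\mid\mathcal G_{ji},x_i)\le\kappa_{ji}$, so
$$
I(x;Z_{ji}\mid\mathcal G_{ji})\le I(x_i;Z_{ji}\mid\mathcal G_{ji})+\kappa_{ji}.
$$
Together with (B1), these inequalities give
$$
\sum_iC_i\le K\log2+\eta N. \tag{B2}
$$

**Step 3: restoring the correct laws.** Conditioning has perturbed the laws of $x_i$ and $Z_{ji}$. We repair them by a sequential coupling.

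First, maximally couple $x_i$ with $X'\sim\pi$. As long as no disagreement has occurred, maximally couple $Z_{ji}$ with $Z_j'\sim\mathcal N(\ell_jX',\ell_j)$, conditionally on $x_i$ and the past. After a disagreement, draw $Z'_j$ from this Gaussian law independently.

Let $F_j$ indicate that there has been no disagreement through stage $j$. Set $U'_j=U_j$ if $F_j=1$, and let $U_j'$ be a special symbol otherwise. Given $X'$ and its past, each $Z_j'$ has exactly the required Gaussian law. The primed sequence thus defines a scheme.

Let $e_i$ be the probability of a disagreement. Pinsker's inequality, convexity and (B1) give $N^{-1}\sum_ie_i^2\le(J+1)\eta/2$. Therefore
$$
\frac1N\sum_i\sqrt{e_i}\le\big((J+1)\eta/2\big)^{1/4}. \tag{B3}
$$

The variable $F_j$ is a function of $U_j'$. On $\{F_j=1\}$, the primed and unprimed variables agree through stage $j$. Hence
$$
\begin{aligned}
I(X';U'_j\mid\text{primed past})&\le H(F_j)+I(x_i;U_j\mid\text{past},F_j)\\
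&\le2H(F_j)+I(x_i;U_j\mid\text{past}).
\end{aligned}
$$
Since $H_b(p)\le2\sqrt p$, the scheme costs at most $C_i+4(J+1)\sqrt{e_i}$.

At time $s_j$, estimate $X'$ by $m_i(s_j)$ if $F_j=1$, and by zero otherwise. Since $\mathbb EX'^4\le3$, the error is at most $\mathbb E(x_i-m_i(s_j))^2+\sqrt{3e_i}$. The expectation is under the conditional measure, so its average over $i$ is at most $\delta_j$.

Finally, choose $i$ uniformly at random and reveal it at time zero. Equations (B2) and (B3) give the claimed bounds for small $\eta$. ∎

## Appendix C: Proof of Theorem 4(c)

Put $L=\log(1/\rho)$ and $\mathcal E(\gamma)=\mathbb E(1-\gamma\xi^2/\mu(|\xi|))_+$. Since $\Delta\le I^\star$, it suffices to bound $\Delta$ from below and $I^\star$ from above.

**Lower bound.** By (1), $\operatorname{mmse}(2uL)/\rho\to\mu(u^{-1/2})$ for every $u>0$. Fatou's lemma gives
$$
\liminf_{\rho\to0}\frac{\Delta}{\rho L}\ge\int_0^\infty\Big(\mu(u^{-1/2})-\frac\gamma u\Big)_+du .
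$$
Under the Gaussian law weighted by $\xi^2$, the variable $\mu(|\xi|)$ is uniform on $[0,1]$. The integrand therefore equals
$$
\mathbb E\big[\xi^2\,\mathbf 1\{\gamma/\mu(|\xi|)<u<\xi^{-2}\}\big].
$$
Its integral over $u$ is $\mathcal E(\gamma)$.

**Upper bound.** Fix $\gamma'\in(0,\gamma)$ and $\infty=\theta_0>\theta_1>\dots>\theta_J=0$. Put $u_j=\gamma'/\mu(\theta_{j-1})$. At time $s_j=2u_jL$, reveal
$$
U_j=\mathbf 1\{\theta_j<|X|\le\theta_{j-1}\}.
$$
For $s_j\le s<s_{j+1}$, with $s_0=0$, estimate $X$ by $Y_s/s$ if $|X|>\theta_j$, and by zero otherwise. For small $\rho$, this gives
$$
sD(s)\le\rho+s_{j+1}\rho\,\mu(\theta_j)=\rho+2\gamma'\rho L\le\alpha .
$$
For $s\ge s_J$, we have $sD(s)\le\rho$. The scheme is thus allowed in (2).

Let $\phi_j=\mathbb P(\theta_j<|\xi|\le\theta_{j-1})$. For $j<J$, take $\theta'\in(0,\theta_j)$ and put $V=\mathbf 1\{|Y_{s_j}|>s_j\theta'\}$. Gaussian tail bounds give
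$$
\mathbb P(V=1)\le\rho+2\rho^{u_j\theta'^2},\qquad \mathbb P(U_j=1,V=0)=o(\rho).
$$
The cost of hint $j$ is at most $H(U_j\mid V)$. Using $H_b(p)\le p\log(e/p)$, we obtain
$$
\begin{aligned}
H(U_j\mid V)&\le\sum_{r=0,1}\mathbb P(U_j=1,V=r)\log\frac{e\,\mathbb P(V=r)}{\mathbb P(U_j=1,V=r)}\\
&\le\rho L\big(\phi_j(1-u_j\theta'^2)_++o(1)\big).
\end{aligned}
$$
The last hint costs at most $H(U_J)=\rho L(\phi_J+o(1))$. Letting $\theta'\uparrow\theta_j$ gives
$$
\limsup_{\rho\to0}\frac{I^\star}{\rho L}\le\sum_{j=1}^J\phi_j\Big(1-\frac{\gamma'\theta_j^2}{\mu(\theta_{j-1})}\Big)_+ .
$$
Refine the partition, and let $\theta_1\to\infty$ and $\gamma'\uparrow\gamma$. By dominated convergence, the sum tends to $\mathcal E(\gamma)$. ∎
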